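# A Polynomial-Time Differentially Private Transmission Disequilibrium Test for Any Number of Alleles and Affected Children

Claude

*Autonomous unpublished manuscript*

Existing private transmission disequilibrium tests (TDTs) use the shortest Hamming distance (SHD) score for two alleles and one affected child. We give a new score of sensitivity 1 for $k$ alleles and families with two genotyped parents and up to $s$ affected children. It is computed in polynomial time by semidefinite programming. For $\epsilon\le1$, it yields a family-level $\epsilon$-differentially private $p$-value that is valid for every configuration of parental genotypes. Under the multiplicative risk model, we compare it with the best private test that is told the true allele risks and the parental genotypes in advance. At genome-wide significance levels, our test needs the same amount of information up to a constant factor and an additive $O(q\log^3q)$, where $q=O(k\log 2s)$. Nothing is assumed about population structure or the size of the risks. For trios, an additive term of order $k$ is necessary in the worst case. We also show that the SHD approach does not extend in this way. The exact SHD score of the Spielman–Ewens multi-allelic statistic is NP-hard to compute. For small $\epsilon$ and the usual threshold, selection by exact SHD scores can need $\Omega(k)$ times as many families as our method.

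*Keywords*: Differential Privacy; GWAS; Multi-Allelic TDT; Semidefinite Programming.

## 1. Introduction

Family-based association studies compare the alleles that parents pass to their affected children with those they do not. The resulting TDT [24] remains valid under any population structure, because Mendel's law holds within each family. Published genomic statistics can, however, reveal who took part in a study [12]. Differential privacy [9] limits this risk, and we ask how much power it must cost.

Wang et al. [27] gave private TDT mechanisms based on the SHD score of Johnson and Shmatikov [14]. Yamamoto and Shibuya [29] made this score fast to compute and found an approximation whose sensitivity is provably 1. Both papers treat two alleles and trios. Yamamoto and Shibuya left three directions open: multi-allelic markers [15], several affected children, and other score functions.

The general theory of private testing provides a benchmark. Canonne et al. [5] determined the sample complexity for a *known* alternative up to constants, and Jacobsen et al. [13] obtained sharp rates for e-values. Optimal or near-optimal tests are also known for one-parameter families [1, 7]. In a multi-allelic TDT, the alternative has $k-1$ unknown parameters, and the graph of which alleles are compared is both arbitrary and private. The generic methods each lose something in this setting:

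- Sample-and-aggregate [20] multiplies the dependence on $k$ by $1/\epsilon$.
- Selection over a net of alternatives [3] takes time exponential in $k$.
- Treating each genotype separately introduces about $k^2/2$ parameters.

Private ranking from paired comparisons [4, 28] uses a closely related model, with comparisons sampled at random.

In this study, we address all three directions with one score. We define a quantity $J(t)$ that measures the information in the families when each contribution is clipped at level $t$. Consider the multiplicative risk model with $\epsilon\le1$. Every $\epsilon$-private test of small level $\alpha$ and power $1/2$ needs $J(\epsilon)=\Omega(\log(1/\alpha))$, even if it knows the alternative. Our polynomial-time test has power $1-\beta$ whenever

$$J(t)\ \ge\ C\left(q\log^3q+\frac t\epsilon\log\frac{\log(4/\epsilon)}{\alpha\beta}\right)\quad\text{for some }t\in[\epsilon,1],$$

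where $C$ is an absolute constant. The choice $t=\epsilon$ matches the lower bound up to a constant and the additive term. The choice $t=1$ gives the worst-case detection threshold for trios up to logarithmic factors. To our knowledge, no earlier efficient private test has such a guarantee on arbitrary comparison graphs.

The construction draws on several known ideas. Cucuringu [8] encoded rankings by complex phases. Relaxations of orderings with a logarithmic loss are due to Charikar et al. [6] and Hazan et al. [11]. The error term in [11] grows as the square root of the number of comparisons. Our main technical step is a relaxation whose value on null data is $O(q\log^3q)$ however many comparisons there are. Its proof combines effective resistances with matrix concentration, as in graph sparsification [22]. We calibrate the score with resampled transmissions, as is done in trio studies [2] and private permutation tests [17].

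Section 2 gives the model and definitions. Section 3 presents the score and its guarantees. Section 4 compares it with the best possible test and with the SHD score, and Section 5 discusses limitations. The supplementary section contains the remaining proofs.

## 2. Preliminaries

Logarithms are natural unless a base is shown.

### 2.1. *TDT*

A marker has alleles $1,\dots,k$. A dataset consists of $n$ families, each with two genotyped parents and between $1$ and $s$ affected children. The parental genotypes and the numbers of children form the *design*.

We use the multiplicative risk model [21] with log relative risks $\phi\in\mathbb R^k$. Given the design, all transmissions are independent, and a parent of genotype $ab$ transmits $a$ with probability

$$\frac{e^{\phi_a}}{e^{\phi_a}+e^{\phi_b}}.$$

We write $Q_\phi$ for this law and $P=Q_0$ for the Mendelian null hypothesis.

Each distinct heterozygous genotype $ab$, with $a<b$, among the parents of a family defines a *comparison* $e$. A family therefore has at most two comparisons. Let $s_e\le 2s$ be the number of transmissions from that family's parents of genotype $ab$. Let $y_e$ be the number of these that carry $a$ minus the number that carry $b$. The genotypes determine $y_e$, since the parental origin of an allele is ambiguous only when both parents have the same genotype.

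Put $\sigma_e=\operatorname{sgn}y_e\in\{-1,0,1\}$ and $\Delta_e=\phi_a-\phi_b$.

**Definition 1.** (*Clipped Information*)
The effect size of $e$ is $f_e=\min\{1,\sqrt{s_e}\,|\Delta_e|\}$. For $0<t\le1$,

$$J(t)=\sum_e f_e\min\{f_e,t\}.$$

For small effects, $J(1)$ is proportional to the noncentrality parameter of the usual likelihood ratio test.

For trios, let $n_a$ be the number of heterozygous parents carrying $a$. Let $d_a$ be the number of them who transmit $a$ minus the number who do not. Two standard statistics are those of Spielman and Ewens [23] and Stuart [25]:

$$T_{\rm SE}=\frac{k-1}{k}\sum_a\frac{d_a^2}{n_a},\qquad T_{\rm S}=d^\top\mathcal L^+d.$$

Here $0/0=0$, and $\mathcal L^+$ is the pseudoinverse of the Laplacian of the multigraph with one edge $ab$ for each heterozygous parent $ab$.

### 2.2. *Differential Privacy*

Two datasets are *neighbors* if they differ in one family. The parents and the number of children may change, so the design is private.

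**Definition 2.** (*Privacy and Sensitivity*)
A mechanism $\mathcal M$ is $\epsilon$-differentially private if $\Pr[\mathcal M(D)\in S]\le e^\epsilon\Pr[\mathcal M(D')\in S]$ for all neighbors $D,D'$ and all events $S$. A score $u$ has sensitivity at most 1 if $|u(D)-u(D')|\le1$ for all neighbors.

For such scores, releasing $\epsilon u+\eta$ with $\eta$ standard Laplace is $\epsilon$-differentially private [9]. So is the exponential mechanism, which selects marker $j$ with probability proportional to $\exp(\epsilon u_j/2)$ [19].

**Definition 3.** (*The SHD Score for Trios* [14, 29])
Fix a statistic $T$ and a threshold $c^*>0$. Let $r$ be the least number of trios whose replacement changes whether $T\ge c^*$. The SHD score is $r-1$ if $T\ge c^*$, and $-r$ otherwise.

## 3. Methods

We first construct the score for one marker, then bound its power, and then use it to release $K$ markers.

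### 3.1. *Score Algorithm*

A natural statistic would correlate $\sigma_e$ with a fitted difference $\phi_a-\phi_b$. Such differences can accumulate along a chain of genotypes, so one family joining the ends of the chain may have a large influence. We use phase differences instead, which are always bounded.

Represent a comparison $e$ of genotype $ab$ as an edge from $v_e=(a,\ell)$ to $w_e=(b,\ell)$, where $\ell=\lfloor\log_4s_e\rfloor$. Define the public quantities

$$q=\min\{4n,\ k(1+\lfloor\log_42s\rfloor)\},\qquad \Lambda=\lceil\log 4q\rceil .$$

The edges of any dataset touch at most $q$ vertices. For trios, $q\le k$.

Let $\mathcal Z$ be the set of Hermitian positive semidefinite matrices $Z$, indexed by all possible vertices, with $Z_{vv}=1$ and $|\operatorname{Im}Z_{vw}|\le2/\Lambda$ for all $v,w$. For $Z\in\mathcal Z$, put

$$g_e=\Lambda\operatorname{Im}Z_{v_ew_e}\in[-2,2],\qquad h_e=1-\operatorname{Re}Z_{v_ew_e}\in[0,2].$$

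For a scale $\gamma>0$, define

$$V_\gamma(\sigma)=\max_{Z\in\mathcal Z}\sum_{e:\,\sigma_e\ne0}\left(\gamma\sigma_eg_e-\gamma^2h_e-4\gamma^2g_e^2\right),$$

$$W_\gamma(\sigma)=\max_{Z\in\mathcal Z}\sum_{e:\,\sigma_e\ne0}\left(\gamma\sigma_eg_e-\gamma^2h_e\right).$$

The score compares $V_\gamma$ on the data with $W_\gamma$ on copies whose signs have been randomized. It uses the scales

$$\Gamma=\{2^{-j}:\ j\in\mathbb N,\ 2^{-14}\epsilon<2^{-j}\le2^{-5}\},\qquad 9\le|\Gamma|\le10+\log_2(1/\epsilon).$$

---

**Algorithm 1** Score for one marker.

**Input:** The families, a budget $\epsilon\in(0,1]$, and an integer $B\ge1$.
**Output:** A score $u$.

1. Draw independent arrays $\xi^1,\dots,\xi^B$ of fair signs, with two signs per family, one for each possible comparison. Let $\sigma^j_e=\xi^j_e\sigma_e$.
2. For each $\gamma\in\Gamma$ and $j\le B$, compute
$$\hat V_\gamma\in[V_\gamma(\sigma)-\gamma,\ V_\gamma(\sigma)],\qquad \hat W^j_\gamma\in[W_\gamma(\sigma^j),\ W_\gamma(\sigma^j)+\gamma].$$
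3. Return
$$u=\max_{\gamma\in\Gamma}\frac{\hat V_\gamma-\min_j\hat W_\gamma^j}{\max\{\epsilon,25\gamma\}}-\frac{\log(B|\Gamma|)}{\epsilon}.$$

---

The released $p$-value is $p=\min\{1,e^{-\epsilon u-\eta}\}$, where $\eta$ is standard Laplace.

**Theorem 1.** *Algorithm 1 runs in time polynomial in the input size, $B$, and $\log(1/\epsilon)$. For every fixed choice of the arrays $\xi^j$, its score has sensitivity at most 1. Hence $p$ is $\epsilon$-differentially private. For every design and every $\alpha\in(0,1)$,*

$$\mathbb E_P\,e^{\epsilon u}\le1\qquad\text{and}\qquad \Pr\nolimits_P[p\le\alpha]\le\alpha .$$

**Proof.** *Running time.* We may restrict $Z$ to the touched vertices, since a feasible matrix on them extends by an identity block. In the real coordinates of the entries above the diagonal, the feasible set is convex. It contains a ball of radius $1/(2\Lambda)$ about the identity and lies in a ball of radius $q$. The objectives are concave polynomials of degree at most two. The ellipsoid method [10] thus gives the required accuracy in polynomial time.

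*Sensitivity.* The set $\mathcal Z$ does not depend on the data. Each summand has absolute value at most $2\gamma+18\gamma^2\le2.6\gamma$. Replacing a family removes at most two summands and adds at most two. Including numerical error, $\hat V_\gamma$ and $\min_j\hat W^j_\gamma$ each change by at most $11.4\gamma$, so their difference changes by less than $25\gamma$. Privacy follows for fixed arrays, and then for their mixture.

*Validity.* We use Maurey's convex infimum-convolution inequality [18, Theorem 3], rescaled to $\{-1,1\}$. It states that if $\sigma$ is a vector of independent fair signs and $F$ is convex, then

$$\mathbb E\exp\Big(\inf_z\big\{F(\sigma-z)+\|z\|^2/16\big\}\Big)\cdot\mathbb E\,e^{-F(\sigma)}\le1 .$$

Condition on the set of comparisons with $\sigma_e\ne0$. Under $P$, the vectors $\sigma,\sigma^1,\dots,\sigma^B$ are independent and uniform on this set. Let $F$ be $W_\gamma$, extended by the same formula to real vectors on this fixed set. It is a maximum of affine functions and so is convex.

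For each $Z$,

$$\inf_z\{-\gamma\langle z,g\rangle+\|z\|^2/16\}=-4\gamma^2\|g\|^2 .$$

The infimum in Maurey's inequality is therefore at least $V_\gamma(\sigma)$. It follows that $\mathbb E\exp(\hat V_\gamma-\hat W^j_\gamma)\le1$ for each $j$, and so

$$\mathbb E\exp(\hat V_\gamma-\min\nolimits_j\hat W^j_\gamma)\le B.$$

By Jensen's inequality, this bound persists when the exponent is multiplied by $\epsilon/\max\{\epsilon,25\gamma\}\le1$. Summing over $\Gamma$ gives $\mathbb Ee^{\epsilon u}\le1$. Finally, $\Pr[\eta\ge x]\le e^{-x}$ for all real $x$, so $\Pr[p\le\alpha]\le\alpha\,\mathbb Ee^{\epsilon u}\le\alpha$. □

### 3.2. *Power*

The next theorem is our main result. The algorithm is not given $t$ or $\phi$. We put $C=2^{27}$ and make no attempt to optimize it.

**Theorem 2.** *Let $\epsilon\in(0,1]$, $\alpha,\beta\in(0,1)$, $B=\lceil\log_2(3/\beta)\rceil$, and $L=\log(|\Gamma|/(\alpha\beta))$. Take any design and any $\phi\in\mathbb R^k$ such that*

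$$J(t)\ge C\left(q\Lambda^3+\frac{tL}{\epsilon}\right)\quad\text{for some }t\in[\epsilon,1].\tag{1}$$

*Then $p\le\alpha$ with probability at least $1-\beta$ under $Q_\phi$.*

The proof uses three lemmas, proved in Sections S1–S3. The first says that the relaxation cannot fit much noise on any graph.

**Lemma 1.** *Fix $\gamma>0$ and any set of edges touching at most $q$ vertices. If their signs are independent and fair, then $W_\gamma\le4q\Lambda^3$ with probability at least $1/2$.*

The second says that it can fit any clipped difference of risks at a small penalty.

**Lemma 2.** *Give real labels $\psi_v$ to at most $q$ vertices. There is a $Z\in\mathcal Z$ such that, whenever $\psi_v\ge\psi_w$ and $r=\min\{1,\psi_v-\psi_w\}$,*

$$r/2\le\Lambda\operatorname{Im}Z_{vw}\le2r,\qquad 1-\operatorname{Re}Z_{vw}\le2r^2 .$$

The third says that reducing a sibship to one sign loses only a constant factor.

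**Lemma 3.** *Under $Q_\phi$, $\operatorname{sgn}(\Delta_e)\,\mathbb E\sigma_e\ge f_e/25$.*

**Proof of Theorem 2.** Choose $\gamma\in\Gamma$ with $2^{-14}t<\gamma\le2^{-13}t$. Put

$$\rho_e=\min\{f_e,t\}/t,\qquad S=\sum_ef_e\rho_e=J(t)/t .$$

Since $t\rho_e\le f_e$, we have $\sum_e\rho_e^2\le S/t$.

Apply Lemma 2 to the touched vertices with labels $\psi_{(a,\ell)}=2^\ell\phi_a/t$. For each comparison, $\sqrt{s_e}/2<2^\ell\le\sqrt{s_e}$, so the corresponding value of $r$ lies in $[\rho_e/2,\rho_e]$. The resulting $Z$ depends only on the design, $\phi$ and $t$. Its entry $g_e$ has the sign of $\Delta_e$, and

$$\rho_e/4\le|g_e|\le2\rho_e,\qquad h_e\le2\rho_e^2 .$$

Lemma 3 gives $\mathbb E\sum_e\sigma_eg_e\ge S/100$. The summands are independent, so Hoeffding's inequality gives

$$\Pr\Big[\sum_e\sigma_eg_e<\frac S{200}\Big]\le\exp\Big(-\frac{(S/200)^2}{8\sum_e\rho_e^2}\Big)\le e^{-J(t)/2^{19}}.$$

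The two penalties total at most $18\gamma^2S/t\le\gamma S/400$. Outside the event above, we therefore have

$$V_\gamma(\sigma)\ge\gamma S/400\ge2^{-23}J(t).$$

Given the data, Lemma 1 applies independently to each $\sigma^j$. Thus $\min_jW_\gamma(\sigma^j)\le4q\Lambda^3$ except with probability $2^{-B}$.

If $J(t)\ge Cq\Lambda^3$, these bounds give

$$\hat V_\gamma-\min\nolimits_j\hat W^j_\gamma\ge2^{-23}J(t)-4q\Lambda^3-2\gamma\ge2^{-24}J(t).$$

Since $\max\{\epsilon,25\gamma\}\le t$, we obtain

$$\Pr\Big[\epsilon u\ge2^{-24}\,\frac{\epsilon J(t)}{t}-\log(B|\Gamma|)\Big]\ge1-2^{-B}-e^{-J(t)/2^{19}}.\tag{2}$$

Under (1), each failure term in (2) is at most $\beta/3$. Also $\log(B|\Gamma|)\le2L$, so the event in (2) implies $\epsilon u\ge6L$. Except with probability $\beta/3$, we have $\eta\ge-L$. Then $p\le e^{-5L}\le\alpha$. □

### 3.3. *Releasing the Top $K$ Markers*

The new score can replace the SHD score in the selection procedure of [29].

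---

**Algorithm 2** Private release of $K$ out of $m$ markers.

**Input:** The families, $K\le m$, a budget $\epsilon\in(0,K]$, and $\beta\in(0,1)$.
**Output:** $K$ markers.

1. For each marker $j$, compute $u_j$ by Algorithm 1 with budget $\epsilon/K$ and $B=\lceil\log_2(6K/\beta)\rceil$.
2. Draw $K$ markers in turn, without replacement, with weights $\exp(\epsilon u_j/2K)$.

---

**Theorem 3.** *Algorithm 2 is $\epsilon$-differentially private. Let $L'=\log(m|\Gamma|/\beta)$, with $\Gamma$ taken at budget $\epsilon/K$. Suppose that $m-K$ markers follow $P$. Suppose that each remaining marker follows a multiplicative model with*

$$J(t)\ge C(q\Lambda^3+tKL'/\epsilon)\quad\text{for some }t\in[\epsilon/K,1].$$

*Then these $K$ markers are released with probability at least $1-\beta$. The dependence between markers may be arbitrary.*

**Proof.** For fixed sign arrays, the algorithm composes $K$ exponential mechanisms of budget $\epsilon/K$, which proves privacy.

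By Theorem 1 and Jensen's inequality, each null marker has expected weight at most 1. Their total weight is thus at most $3m/\beta$ except with probability $\beta/3$. By (2), each associated marker has weight at least $e^{3L'}\ge9Km/\beta^2$ except with probability $\beta/(3K)$. When all these bounds hold, each draw selects a null marker with probability at most $\beta/(3K)$. A union bound completes the proof. □

## 4. Evaluation

We evaluate the method through lower bounds, first for all private tests and then for the SHD score.

### 4.1. *Comparison with the Best Possible Test*

Part (a) of the next theorem adapts the coupling argument of Canonne et al. [5] to unequal families and small significance levels.

**Theorem 4.**

*(a) Fix a design, a vector $\phi$, and $\epsilon\in(0,1]$. Suppose an $\epsilon$-differentially private test rejects with probability at most $\alpha$ under $P$ and at least $1/2$ under $Q_\phi$. Then*

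$$J(\epsilon)\ge\frac18\log\frac1{16\alpha}.$$

*(b) There is a design of $k-1$ trios on which every test of level $\alpha$, private or not, has power at most $\alpha$ against some $\phi$ with $J(1)=k-1$.*

**Proof.** (a) The likelihood ratio of the transmissions in comparison $e$ has second moment under $P$ equal to

$$(1+\tanh^2(\Delta_e/2))^{s_e}\le\exp(s_e\Delta_e^2/4).$$

If $f_e<1$, the total variation distance between their two laws is therefore at most $\frac12(e^{f_e^2/4}-1)^{1/2}\le f_e$. The bound $f_e$ also holds trivially if $f_e=1$.

Call $e$ *strong* if $f_e\ge\epsilon$ and *weak* otherwise. Let $A=\sum_{\rm strong}f_e$. Let $Q'$ follow $P$ on strong comparisons and $Q_\phi$ on weak ones. We can couple $Q_\phi$ and $Q'$ so that the expected number of differing families is at most $A$. With probability at least $3/4$, at most $4A$ families differ. By privacy, the test rejects under $Q'$ with probability at least $e^{-4\epsilon A}/4$.

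The Cauchy–Schwarz inequality now gives

$$\frac{e^{-8\epsilon A}}{16}\le\alpha\,\mathbb E_P\Big(\frac{dQ'}{dP}\Big)^2\le\alpha\exp\Big(\frac14\sum_{\rm weak}f_e^2\Big).$$

The claim follows because $J(\epsilon)=\epsilon A+\sum_{\rm weak}f_e^2$.

(b) For each $a<k$, take a trio with one homozygous parent and one parent carrying $a$ and $a+1$. Choose the increments $\phi_{a+1}-\phi_a$ as independent fair signs. Every such $\phi$ has $J(1)=k-1$, and the average of $Q_\phi$ is exactly $P$. □

Assume $\beta\le1/2$ and $\alpha\le\min\{\beta,1/|\Gamma|,2^{-8}\}$, as is the case at genome-wide levels. Then $L\le6\log(1/(16\alpha))$, and Theorems 2 and 4 have two consequences.

**Each design and each alternative.** Let $\theta$ be the smallest nonzero $f_e$, and take $t=\max\{\theta,\epsilon\}$ in (1). Since $J(t)=(t/\epsilon)J(\epsilon)$, our test succeeds when

$$J(\epsilon)\ge C\big(L+q\Lambda^3\min\{1,\epsilon/\theta\}\big).$$

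Every private test needs $J(\epsilon)\ge L/48$. Our test is therefore optimal up to a constant whenever $q\Lambda^3=O(L+L\theta/\epsilon)$.

For example, suppose that $N$ comparisons in a trio study have effect size $\theta$, and any number of others have none. Whatever the graph,

$$N=\Omega\Big(\frac L{\theta^2}+\frac L{\epsilon\theta}\Big)\ \text{is necessary},\qquad N=O\Big(\frac{L+k\log^3k}{\theta^2}+\frac L{\epsilon\theta}\Big)\ \text{is sufficient}.$$

**The worst case for trios.** Consider the least value of $J(1)$ that guarantees private detection over all designs and all $\phi$. It lies between $\Omega(k+L/\epsilon)$ and $O(k\log^3k+L/\epsilon)$. The upper bound is (1) with $t=1$. The lower bound combines Theorem 4(b) with Theorem 4(a) for designs in which every $f_e=1$. The costs of many alleles and of privacy thus add rather than multiply.

### 4.2. *Comparison with the SHD Score*

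The fast exact computation available for two alleles [29] has no counterpart for general $k$ unless P = NP.

**Theorem 5.** *Let $c^*=c^*(k)$ be any rational threshold, computable in time polynomial in $k$, with $1\le c^*\le k^{O(1)}$. Computing the SHD score of $T_{\rm SE}$ for trios is NP-hard when $k$ is part of the input.*

The proof, in Section S4, reduces from four-dimensional matching. Exact scores can also be inefficient when they are available. Below, an *arc* $a\to b$ means a parent of genotype $ab$ who transmits $a$.

**Theorem 6.** *Let $T$ be $T_{\rm SE}$ or $T_{\rm S}$, and let $k\ge3$, $m\ge2$, and $n=kN\ge c^*$. There is a study of $n$ trios in which one marker has $J(1)=(k-1)N$ and the other $m-1$ markers follow $P$, with the following property. The exponential mechanism with exact SHD scores selects the associated marker with probability at most*

$$0.01+\frac{e^{\epsilon(N+c^*)/2}}{m-1}.$$

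**Proof.** At the associated marker, take $N$ copies of each trio from Theorem 4(b), and $N$ trios with only homozygous parents. Let $\phi$ decrease in steps of at least 1, so steeply that with probability at least $0.99$ every arc has the form $a\to a+1$. In that case, replacing the last $N$ trios by trios with the single arc $k\to1$ makes $d=0$ and hence $T=0$. The SHD score is then at most $N-1$.

At each other marker, use any design from which two alleles are absent. Replacing $\lceil c^*\rceil$ trios by trios with the same single arc between these alleles makes $T\ge c^*$. These markers have score at least $-\lceil c^*\rceil$. Comparing the selection weights proves the bound. □

The usual threshold is $c^*=O(k+\log m)$. Let $k$ and $m$ be large, with $\epsilon\le1/(k\log^3k)$ and $|\Gamma|\le m$. By Theorem 6, selection by SHD scores fails on these designs with $k\lfloor\epsilon^{-1}\log m\rfloor$ trios. By Theorem 3 with $K=t=1$, Algorithm 2 succeeds with probability $0.9$ using $O(\epsilon^{-1}\log m)$ trios. The two sample sizes differ by a factor $\Omega(k)$.

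## 5. Conclusion

We constructed a polynomial-time score of sensitivity 1 for TDTs with any number of alleles and affected children. Its $p$-value is valid for every parental design. Under the multiplicative model, with $\epsilon\le1$ and at genome-wide levels, it matches the best private test for a known alternative up to a constant factor and an additive $O(q\log^3q)$. For many alleles, the exact SHD score is NP-hard to compute and can need far more families.

The results have several limitations. The constants are large, and we have not tested the method on data. We assume that both parents are genotyped, and the null hypothesis requires independent Mendelian transmissions. The additive term is shown to be necessary, up to logarithms, only in the worst case over designs. For weak effects spread over common alleles, the non-private chi-squared test has a term of order $\sqrt k$ in its place.

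Future work could seek that smaller term on arbitrary private graphs, treat dominance and missing parents, and replace the semidefinite programs by a nearly linear-time computation.

## Supplementary Proofs

### S1. *Proof of Lemma 1*

There is nothing to prove if there are no edges. Otherwise, work on the $\nu\le q$ touched vertices, with standard basis vectors $\mathbf 1_v$. Put

$$x_e=\mathbf 1_{v_e}-\mathbf 1_{w_e},\qquad \mathcal L=\sum_ex_ex_e^\top,\qquad R_e=x_e^\top\mathcal L^+x_e .$$

The effective resistances $R_e$ satisfy Foster's identity, $\sum_eR_e=\operatorname{tr}(\mathcal L^+\mathcal L)=\operatorname{rank}\mathcal L<\nu$. Let $G$ be the diagonal matrix with

$$G_{vv}=1+\sum_{e:\,v_e=v}R_e,$$

so that $\operatorname{tr}G\le2\nu$. Set

$$\lambda=\frac{\gamma}{2\Lambda},\qquad\mu=\frac{\log2\nu}{\lambda^2},\qquad M=\mathcal L+\mu G .$$

The matrix $H_e=(\mathbf 1_{v_e}x_e^\top-x_e\mathbf 1_{v_e}^\top)/(2i)$ is Hermitian and satisfies $\operatorname{tr}(H_eZ)=\operatorname{Im}Z_{v_ew_e}$. Define

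$$A_e=M^{-1/2}H_eM^{-1/2},\qquad p_e=M^{-1/2}\mathbf 1_{v_e},\qquad p'_e=M^{-1/2}x_e .$$

Since $M\succeq\mu I$, we have $\|p_e\|^2\le1/\mu$. Since $M\succeq\mathcal L$ and $x_e$ lies in the range of $\mathcal L$,

$$\|p'_e\|^2=\max_z\,(2x_e^\top z-z^\top Mz)\le\max_z\,(2x_e^\top z-z^\top\mathcal Lz)=R_e .$$

Apply $(X-Y)(X-Y)^\top\preceq2XX^\top+2YY^\top$ with $X=p_ep_e'^\top$ and $Y=X^\top$. This gives

$$A_e^2\preceq\tfrac12\big(R_e\,p_ep_e^\top+\mu^{-1}p_e'p_e'^\top\big).$$

Summing over the edges,

$$\sum_eA_e^2\preceq\tfrac12M^{-1/2}\big(G+\mu^{-1}\mathcal L\big)M^{-1/2}=\frac I{2\mu}.$$

For fixed Hermitian $\nu\times\nu$ matrices and independent fair signs, Tropp [26, Theorem 1.2] proves

$$\Pr\Big[\lambda_{\max}\Big(\sum_e\sigma_eA_e\Big)\ge\lambda\Big]\le\nu\exp\Big(-\frac{\lambda^2}{2\|\sum_eA_e^2\|}\Big).$$

Here the right side is at most $\nu e^{-\mu\lambda^2}=1/2$. So with probability at least $1/2$, we have $\sum_e\sigma_eH_e\preceq\lambda M$. On this event, every $Z\in\mathcal Z$ satisfies

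$$\gamma\sum_e\sigma_eg_e\le\gamma\Lambda\lambda\operatorname{tr}(MZ)\le\frac{\gamma^2}{2}\Big(2\sum_eh_e+2\nu\mu\Big)=\gamma^2\sum_eh_e+4\Lambda^2\nu\log2\nu .$$

Since $\log2\nu\le\Lambda$, this gives $W_\gamma\le4q\Lambda^3$. □

### S2. *Proof of Lemma 2*

Sort the labels, and shorten to 1 every gap between consecutive labels that exceeds 1. This preserves their order and every value $\min\{1,|\psi_v-\psi_w|\}$. We may therefore assume that all differences are at most $q$.

On the labeled vertices, define

$$Z_{vw}=\frac1\Lambda\int_{e^{-\Lambda}}^1e^{i\omega(\psi_v-\psi_w)}\,\frac{d\omega}\omega ,$$

and extend by an identity block. The measure $d\omega/(\Lambda\omega)$ has total mass 1, so $Z$ is positive semidefinite with unit diagonal.

Let $\tau=\psi_v-\psi_w\in[0,q]$ and $r=\min\{1,\tau\}$. For $0\le\omega\le1$,

$$1-\cos\omega\tau\le\min\{\tau^2/2,2\}\le2r^2,$$

which proves the bound on the real part.

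For the imaginary part, write $\operatorname{Si}(x)=\int_0^x\frac{\sin z}{z}\,dz$. Then

$$\Lambda\operatorname{Im}Z_{vw}=\operatorname{Si}(\tau)-\operatorname{Si}(e^{-\Lambda}\tau).$$

On $[0,1]$, the integrand of $\operatorname{Si}$ lies in $[5/6,1]$. The function $\operatorname{Si}$ increases on $[0,\pi]$ and afterwards stays between $\operatorname{Si}(2\pi)>1.4$ and $\operatorname{Si}(\pi)<1.9$. Hence

$$\tfrac34\min\{x,1\}\le\operatorname{Si}(x)\le\min\{x,2\}\qquad(x\ge0).$$

Also $e^{-\Lambda}\tau\le\tau/(4q)\le r/4$. Therefore $r/2\le\Lambda\operatorname{Im}Z_{vw}\le2r$. In particular, $Z\in\mathcal Z$. □

### S3. *Proof of Lemma 3*

By symmetry, assume $\Delta_e\ge0$. The likelihood ratio of $y_e$ is proportional to $e^{\Delta_ey_e/2}$, so

$$\mathbb E_{Q_\phi}\sigma_e=\mathbb E_{Q_\phi}\tanh(\Delta_e|y_e|/2).$$

The likelihood ratio of $|y_e|$ is proportional to $\cosh(\Delta_e|y_e|/2)$, which is nondecreasing. Thus $|y_e|$ is stochastically at least as large under $Q_\phi$ as under $P$.

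Under $P$, we have $\mathbb Ey_e^2=s_e$ and $\mathbb Ey_e^4\le3s_e^2$. The Paley–Zygmund inequality gives $\Pr_P[|y_e|\ge\sqrt{s_e}/2]\ge3/16$. By concavity of $\tanh$ on $[0,\infty)$,

$$\mathbb E_{Q_\phi}\sigma_e\ge\tfrac3{16}\tanh(f_e/4)\ge\tfrac3{16}\tanh(1/4)\,f_e\ge f_e/25.\qquad\square$$

### S4. *Proof of Theorem 5*

In four-dimensional matching, we are given disjoint sets $A_1,\dots,A_4$ of size $r$ and a collection of quadruples in $A_1\times\dots\times A_4$. We must decide whether $r$ of the quadruples are disjoint. This is NP-hard, by duplicating the last coordinate in three-dimensional matching [16].

Use as alleles these $4r$ elements, two further alleles $a^*,b^*$, and two padding alleles. We call the first $4r+2$ the *main* alleles. A trio can realize any two arcs, or a single arc if one parent is homozygous.

*Main trios.* Include the following, and let $n_0$ be their number.

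- For each quadruple $(a_1,a_2,a_3,a_4)$, include one trio with arcs $a_1\to a_2$ and $a_3\to a_4$. Also include two single-arc trios with the reversed arcs.
- Include single-arc trios along a fixed bijection from $A_1$ to $A_2$, and along one from $A_3$ to $A_4$.
- Include $2r$ single-arc trios $a^*\to b^*$.

Let $\bar d$ be the restriction of $d$ to the main alleles. It equals $1$ on $A_1\cup A_3$ and $-1$ on $A_2\cup A_4$. It equals $2r$ at $a^*$ and $-2r$ at $b^*$. Hence $\|\bar d\|_1=8r$.

We claim that at most $r$ replacements can make $\bar d=0$ if and only if a matching exists. Given a matching, replace its $r$ trios by trios with two arcs $b^*\to a^*$.

Conversely, any trio contributes a vector of $\ell_1$-norm at most 4 to $\bar d$. To cancel norm $8r$, we must remove exactly $r$ trios of norm 4, and only the quadruple trios have this norm. After their removal, $\bar d$ must have norm at most $4r$. The coordinates $a^*,b^*$ already contribute $4r$, so all other coordinates vanish. The removed quadruples therefore form a matching.

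After at most $r$ replacements, each main allele has $n_a\le2(n_0+r)$. If $\bar d\ne0$, the main alleles thus contribute at least $\delta=1/(4(n_0+r))$ to $T_{\rm SE}$.

*Padding.* Put $F(z,H)=2(k-1)z^2/(kH)$. For a large even integer $R$, let $z$ be the largest even integer with $F(z,R^2)<c^*$. Then $z\le R\sqrt{c^*}$ and $z+2\ge R/2$.

Add $R^2$ single-arc trios between the padding alleles, with net imbalance $z$. They do not affect $\bar d$, and they contribute $F(z,R^2)<c^*$ to $T_{\rm SE}$. Since $F(z+2,R^2)\ge c^*$, after at most $r$ replacements the padding alleles contribute at least

$$F(z-4r,R^2+2r)\ge c^*\Big(1-\frac{4r+2}{z+2}\Big)^2\Big(1-\frac{2r}{R^2}\Big)\ge c^*\Big(1-\frac{26r}{R}\Big).$$

Take $R$ to be the least even integer that is at least $26rc^*/\delta$. Then $4r\le z\le R^2$, the dataset has polynomial size, and the last bound is at least $c^*-\delta$.

The dataset therefore has $T_{\rm SE}\ge c^*$. This remains true after any $r$ or fewer replacements that leave $\bar d\ne0$. If a matching exists, the replacement described above gives $T_{\rm SE}=F(z,R^2)<c^*$. So the SHD score is at most $r-1$ exactly when a matching exists. □
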